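\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{pro}[theo]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ha}{\mathcal{H}_{\alpha}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{\bf\Large Short proofs of the tail asymptotics and the limit law for a class of locally stationary Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} Tan and Zheng studied the maximum over $[a,b]\times[0,T]$ of a locally stationary Gaussian field whose local structure is that of a standardized Shepp statistic. We give short proofs of both of their main theorems. The exact tail for fixed $T$ is obtained from the Laplace transform of the maximum. The mixed Gumbel law as $T\to\infty$ is then deduced from Slepian's inequality, for fields that are stationary in time and whose correlation, multiplied by the logarithm of the time lag, tends uniformly to some $r\in[0,\infty)$. No Pickands-type tail theorem, level-dependent grid or Berman inequality is used. The printed limit theorem needs two corrections: a constant is missing from its centering, and for $r>0$ its dependence condition must be read as above. A counterexample shows that the literal condition is insufficient.

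\section{Introduction}

Let $B_H$ be a standard fractional Brownian motion (fBm) with Hurst index $H$. For $0<a<b<\infty$, its standardized Shepp statistic is
$$Z_H(s)=\max_{\tau\in[a,b]}\frac{B_H(s+\tau)-B_H(s)}{\tau^H},\qquad s\ge0.$$
Write $\varphi$ and $\Psi$ for the standard normal density and tail, and $\Ha$ for the Pickands constant. Together with a Gumbel limit law, Tan and Yang (2015) obtained the following.

\begin{theo}
For $H\in(0,1)$ and $T>0$, as $u\to\infty$,
$$P\Big(\max_{s\in[0,T]}Z_H(s)>u\Big)\sim T\,\mathcal H_{2H}^2\,2^{-1/H}(1/a-1/b)\,u^{2/H}\Psi(u).$$
\end{theo}

Tan and Zheng (2019) extended both results to a class of locally stationary fields $Z(\tau,s)$. They also allowed the strong dependence that produces the mixed Gumbel law of Mittal and Ylvisaker (1975). Their tail formula is read off from the general theorem on locally stationary fields of Mikhaleva and Piterbarg (1996) and Chan and Lai (2006). For the limit law they pass to a grid whose mesh depends on the level. This requires a second tail theorem, taken from Kabluchko (2011), and the convergence of discrete Pickands constants. They then estimate four sums arising from Berman's inequality.

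The tail theorems behind that argument rest on an analysis of the field near a high point, on a scale that shrinks with the level. So do the proof of Pickands' theorem by Albin and Choi (2010) and the recent streamlined double-sum proof of D\c{e}bicki, Hashorva and Rolski (2026). The latter uses a conditional functional limit theorem, uniform entropy bounds and a summable estimate for pairs of shrinking cells.

This paper proves both theorems of Tan and Zheng without any of these tools. It uses the definition of $\Ha$ and three textbook Gaussian facts, which are stated in the Appendix.

\begin{itemize}
\item \emph{The tail.} For the maximum $M$ of a field with unit variance, $\E e^{uM-u^2/2}$ is a value of the same functional that defines $\Ha$. This functional increases with the variances of the increments. A comparison with fBm on finitely many \emph{fixed} squares therefore gives its asymptotics. The tail follows because $P(M>u)/\Psi(u)$ is monotone.
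\item \emph{The limit law.} Adding one normal variable to each time block makes the field comparable, by Slepian's inequality, with a field whose blocks are independent. For two blocks, this extends the tail formula to intervals of length $o(T)$. For a slowly growing number of long blocks, after conditioning on one average, it gives the limit law. The local structure enters only through the tail formula.
\end{itemize}

Several ingredients are known. The functional above is the Wills functional; see Vitale (1996). Its monotonicity (Lemma \ref{wills}) is due to D\c{e}bicki and Hashorva (2020) for processes with stationary increments and to Mourtada (2023) in general. Recovering the tail of a Gaussian supremum from its Laplace transform is an idea of Lifshits (1994). Lemma \ref{tauber} is an elementary instance, which we prove with the density formula of Ylvisaker (1965). Decoupling at the price of a small change of level is known as sprinkling; see Muirhead (2023). Subtracting an average to remove strong dependence goes back to McCormick (1980) and Ho and McCormick (1999). Li and Muirhead (2026) also dispense with Berman's inequality, by hypercontractivity, in the different regime $r=\infty$. Our contribution is the short route through these ideas, and all the lemmas are proved below.

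Section 2 states the theorems and the two corrections, Section 3 returns to Shepp statistics, and Section 4 contains the proofs.

\section{Main Results}

Fix $0<a<b<\infty$. Let $Z(t)$, $t=(\tau,s)$, be a centered Gaussian field with continuous paths and correlation function $R(t,t')$. It is indexed by $[a,b]\times[0,T]$ in Theorem \ref{tail} and by $[a,b]\times[0,\infty)$ in Theorem \ref{limit}.

\medskip
\noindent{\bf Assumption A1:} $\Var Z(\tau,s)=\sigma^2(\tau)$ for a positive function $\sigma$.

\medskip
\noindent{\bf Assumption A2:} $R(t,t')<1$ for $t\ne t'$, and for some $\alpha\in(0,2]$ and some continuous $g>0$,
$$1-R(t,t')=g(\tau)\big(|s-s'|^\alpha+|s+\tau-s'-\tau'|^\alpha\big)(1+o(1))$$
as $|t-t'|\to0$, uniformly on compact sets.

\medskip
\noindent{\bf Assumption A3:} $R(t,t')\ln|s-s'|\to r\in[0,\infty)$ as $|s-s'|\to\infty$, uniformly in $\tau,\tau'\in[a,b]$.

\medskip
The uniformity in A2 belongs to the definition of local stationarity used by Tan and Zheng (2019). The Pickands constant (see Piterbarg (1996)) is
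$$\Ha=\lim_{\lambda\to\infty}\frac{\Ha(\lambda)}{\lambda}\in(0,\infty),\qquad
\Ha(\lambda)=\E\max_{v\in[0,\lambda]}e^{\sqrt2B_{\alpha/2}(v)-v^\alpha}.$$
Let $\N$ be a standard normal variable, and put
$$M_T=\max_{[a,b]\times[0,T]}\frac{Z(\tau,s)}{\sigma(\tau)},\qquad
\kappa=\Ha^2\int_a^b g(\tau)^{2/\alpha}d\tau,\qquad w(u)=\kappa u^{4/\alpha}\Psi(u).$$

\begin{theo}\label{tail}
Under A1 and A2, for fixed $T>0$,
$$P(M_T>u)\sim Tw(u),\qquad u\to\infty.$$
\end{theo}

\begin{theo}\label{limit}
Suppose that A1--A3 hold and that $Z$ is stationary in $s$. Then
$$\lim_{T\to\infty}\sup_{x\in\R}\Big|P\big(a_T(M_T-b_T)\le x\big)-\E\exp\big(-e^{-x-r+\sqrt{2r}\N}\big)\Big|=0,$$
where
$$a_T=\sqrt{2\ln T},\qquad
b_T=a_T+a_T^{-1}\Big[\Big(\frac2\alpha-\frac12\Big)\ln(2\ln T)+\ln\frac{\kappa}{\sqrt{2\pi}}\Big].$$
\end{theo}

\noindent{\bf Remark 2.1:} These are Theorems 2.1 and 2.2 of Tan and Zheng (2019), with two corrections to the second.

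i) Their $b_T$ has $\ln\ln T$ in place of $\ln(2\ln T)$. With that choice, $Tw(b_T+x/a_T)$ tends to $2^{2/\alpha-1/2}e^{-x}$, whereas their proof needs the limit $e^{-x}$.

ii) They state A3 as $\delta(v)\ln v\to r$, where
$$\delta(v)=\sup\{|R(t,t')|:|s-s'|\ge v\}.$$
For $r=0$ this is the same as our A3. For $r>0$ their proof uses the convergence of $R(t,t')\ln|s-s'|$ itself, in the estimate of the sum $S_{T,4}$. The condition on $\delta$ alone does not imply the theorem, as the following example shows.

\medskip
\noindent{\bf Example 2.1:} By P\'olya's convexity criterion, $k_0(v)=e^{-|v|}$ and $k_1(v)=1/(1+\ln(1+|v|))$ are correlation functions. Let $X_0,X_1$ be independent centered continuous Gaussian fields on $[1,2]\times[0,\infty)$ with covariances
$$R_i(t,t')=\tfrac12k_i(s-s')+\tfrac12k_i(s+\tau-s'-\tau').$$
For $\eta\in(0,1)$, take a Lipschitz function $\theta:[1,2]\to[0,\pi/2]$ with $\theta=0$ on $[1,2-\eta]$ and $\theta(2)=\pi/2$. The field $Z=X_0\cos\theta(\tau)+X_1\sin\theta(\tau)$ has unit variance and is stationary in $s$. With $\theta=\theta(\tau)$ and $\theta'=\theta(\tau')$,
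$$1-R=1-\cos(\theta-\theta')+(1-R_0)\cos\theta\cos\theta'+(1-R_1)\sin\theta\sin\theta'.$$
Thus A2 holds with $\alpha=1$ and $g=1/2$. Since $k_0\le k_1$, we have $k_1(v)\le\delta(v)\le k_1(v-1)$ for $v\ge1$, so $\delta(v)\ln v\to1$. However, $Z=X_0$ for $\tau\le2-\eta$, and Theorem \ref{limit} on this strip, with $r=0$, gives
$$\limsup_{T\to\infty}P(M_T\le b_T)\le e^{-(1-\eta)}.$$
For small $\eta$ this is less than $\E\exp(-e^{-1+\sqrt2\N})$, which exceeds $e^{-1}$ by Jensen's inequality. The printed centering is smaller than $b_T$, so it fails as well.

\section{Applications}

Let $\xi(v)$, $v\ge0$, be a centered continuous Gaussian process with stationary increments, for instance a stationary one. Put $Z(\tau,s)=\xi(s+\tau)-\xi(s)$ and $\sigma^2(\tau)=\Var Z(\tau,s)$. Then $M_T$ is the maximum over $[0,T]$ of the standardized Shepp statistic of $\xi$. We illustrate the theorems with the case $\alpha<2$, $r=0$ of the applications in Tan and Zheng (2019), for $\sigma^2$ smooth away from the origin.

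\begin{pro}\label{shepp}
Suppose that $\sigma^2$ is positive and $C^2$ on $(0,\infty)$, and that $\sigma^2(v)\sim a_1v^\alpha$ as $v\downarrow0$, with $a_1>0$ and $\alpha\in(0,2)$. Then Theorem \ref{tail} applies with $g=a_1/(2\sigma^2)$. If also $(\sigma^2)''(v)\ln v\to0$ as $v\to\infty$, then Theorem \ref{limit} applies with $r=0$.
\end{pro}

For $\xi=B_H$ we have $g(\tau)^{2/\alpha}=2^{-1/H}\tau^{-2}$, which recovers Theorem 1.1.

\section{Proofs}

Write $X(t)=Z(t)/\sigma(\tau)$ and $M(K)=\max_KX$. All Gaussian fields below have continuous paths. The constant $C$ may change from line to line.

\subsection{Proof of Theorem \ref{tail}}

For a centered Gaussian field $V$ on a compact set $K$, let
$$\W(V)=\E\max_{t\in K}e^{V(t)-\Var V(t)/2}.$$

\begin{lem}\label{wills}
If $U,V$ are centered Gaussian fields on $K$ with $\E(U(t)-U(t'))^2\le\E(V(t)-V(t'))^2$ for all $t,t'$, then $\W(U)\le\W(V)$.
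\end{lem}

\begin{proof}
By monotone convergence we may take $K$ finite. For $q\ge1$ let $F(x)=(\sum_ie^{qx_i})^{1/q}$. Then $\partial_{ij}F\le0$ for $i\ne j$. Also $\sum_j\partial_jF=F$, so $\sum_j\partial_{ij}F=\partial_iF$. Let $\Delta$ be the covariance matrix of $V$ minus that of $U$. Interpolate linearly between the means and covariances of $U-\Var U/2$ and $V-\Var V/2$. By Theorem \ref{interp}, the derivative of $\E F$ along this path is
$$\frac12\sum_{i,j}\Delta_{ij}\E\partial_{ij}F-\frac12\sum_i\Delta_{ii}\E\partial_iF
=-\frac14\sum_{i\ne j}(\Delta_{ii}+\Delta_{jj}-2\Delta_{ij})\E\partial_{ij}F\ge0.$$
Now let $q\to\infty$, using $\max_ie^{x_i}\le F(x)\le|K|^{1/q}\max_ie^{x_i}$.
\end{proof}

\begin{lem}\label{tauber}
Let $K$ be compact and $M=M(K)$. If $\E e^{uM-u^2/2}\sim Au^p$ as $u\to\infty$, with $A,p>0$, then $P(M>u)\sim Au^p\Psi(u)$.
\end{lem}

\begin{proof}
We first show that $Q(x)=P(M>x)/\Psi(x)$ is nondecreasing. For finite $K$ the maximizer is a.s.\ unique, and $X-R(t,\cdot)X(t)$ is independent of $X(t)$. Hence $M$ has density $f\varphi$, where
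$$f(x)=\sum_{t\in K}P\big(X(t')-R(t,t')X(t)\le(1-R(t,t'))x\ \text{ for all }t'\in K\big).$$
Since $R\le1$, the function $f$ is nondecreasing, and so is $Q(x)=\E[f(\N)\mid\N>x]$. This property passes to compact $K$ along increasing finite sets with dense union.

Let $\zeta=\N-\mathcal E/u$, where $\mathcal E$ is an independent standard exponential variable. The density of $u+\zeta$ at $x$ is
$$\int_x^\infty\varphi(y-u)\,ue^{-u(y-x)}dy=ue^{ux-u^2/2}\Psi(x).$$
Therefore
$$\E Q(u+\zeta)=\int_\R ue^{ux-u^2/2}P(M>x)\,dx=\E e^{uM-u^2/2}\sim Au^p.$$
By monotonicity, and since $\zeta\le\N$,
$$Q(u-\sqrt u)\,P(\zeta\ge-\sqrt u)\le\E Q(u+\zeta)\le Q(u+\sqrt u)+\E[Q(u+\N);\N>\sqrt u].$$
The left inequality gives $\limsup_{u\to\infty}Q(u)/u^p\le A$. In particular $Q$ grows at most polynomially, so the last expectation tends to $0$. The right inequality then gives $\liminf_{u\to\infty}Q(u)/u^p\ge A$.
\end{proof}

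\begin{proof}[Proof of Theorem \ref{tail}]
Use the coordinates $y=(s,s+\tau)$. They preserve area and turn $[a,b]\times[0,T]$ into a parallelogram $K$. Put $d(y,y')=|y_1-y_1'|^\alpha+|y_2-y_2'|^\alpha$ and, for compact $S\subset K$,
$$\Lambda_u(S)=\E e^{uM(S)-u^2/2}=\W(uX|_S).$$
By Lemma \ref{tauber}, it suffices to show that $\Lambda_u(K)\sim T\kappa u^{4/\alpha}$.

The increments of $uX$ have variance $2u^2(1-R)$. We compare $uX$ with
$$V(y)=u\sqrt{2\beta}\,\big(B_{\alpha/2}(y_1)+B'_{\alpha/2}(y_2)\big),\qquad y\in[0,\ell]^2,$$
where $\beta>0$ and the two fBms are independent. The increments of $V$ have variance $2u^2\beta d$. By independence and self-similarity,
\begin{equation}\label{model}
\W(V)=\Ha\big(\ell\beta^{1/\alpha}u^{2/\alpha}\big)^2\sim\Ha^2\,\ell^2\beta^{2/\alpha}u^{4/\alpha}.
\end{equation}

Fix $\ve\in(0,1)$ and tile the plane by closed squares of side $\ell$. For each square $S$ meeting $K$, let $g_S$ be a value of $g$ on $S\cap K$. For small $\ell$, A2 gives
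$$(1-\ve)g_Sd\le1-R\le(1+\ve)g_Sd\quad\text{on each }S\cap K.$$
If $S\subset K$, let $S^*$ be the concentric closed square of side $(1-\ve)\ell$. Lemma \ref{wills} and \eqref{model} yield
\begin{equation}\label{squares}
\begin{aligned}
\limsup_{u\to\infty}u^{-4/\alpha}\Lambda_u(S\cap K)&\le(1+\ve)^{2/\alpha}\,\Ha^2\,\ell^2g_S^{2/\alpha},\\
\liminf_{u\to\infty}u^{-4/\alpha}\Lambda_u(S^*)&\ge(1-\ve)^{2+2/\alpha}\,\Ha^2\,\ell^2g_S^{2/\alpha}.
\end{aligned}
\end{equation}

Distinct squares $S_1^*,S_2^*$ are disjoint. The variable $(M(S_1^*)+M(S_2^*))/2$ is the maximum of $(X(y)+X(y'))/2$ over $S_1^*\times S_2^*$. By compactness, the variance $(1+R)/2$ of this field is at most some $v<1$. So Theorem \ref{conc} gives
$$\E e^{u(M(S_1^*)+M(S_2^*))/2-u^2/2}\le e^{Cu-(1-v)u^2/2}\to0.$$
Nonnegative numbers satisfy $\sum_ix_i-\sum_{i<j}\sqrt{x_ix_j}\le\max_ix_i\le\sum_ix_i$, and the number of squares does not depend on $u$. Hence
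$$\sum_{S\subset K}\Lambda_u(S^*)-o(1)\le\Lambda_u(K)\le\sum_{S\cap K\ne\emptyset}\Lambda_u(S\cap K).$$
Insert \eqref{squares}. As $\ell\downarrow0$, both Riemann sums $\sum\ell^2g_S^{2/\alpha}$ tend to $T\int_a^bg(\tau)^{2/\alpha}d\tau$. Letting $\ve\downarrow0$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{limit}}

Put $u_T(x)=b_T+x/a_T$. Since $\Psi(u)\sim\varphi(u)/u$, as $T\to\infty$,
\begin{equation}\label{level}
u=u_T(x+o(1))\quad\Longrightarrow\quad Tw(u)\to e^{-x}\ \text{ and }\ u^2\sim2\ln T.
\end{equation}
A \emph{block} is a set $[a,b]\times I$, where $I$ is a compact interval. Its length is that of $I$.

\begin{lem}\label{blocks}
Let $V$ be a Gaussian field, with any mean, on disjoint blocks $K_1,\dots,K_n$. Suppose that $|\Cov(V(t),V(t'))|\le\ve^2$ for $t,t'$ in different blocks. Let $m_k=\max_{K_k}V$, and let $m_1',\dots,m_n'$ be independent, with $m_k'$ distributed as $m_k$. Let $G_0,\dots,G_n$ be standard normal, independent of each other and of everything else. Then for all $u$,
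\begin{align*}
P\big(\max_k(m_k+\ve G_k)\le u\big)&\le P\big(\max_km_k'+\ve G_0\le u\big),\\
P\big(\max_k(m_k'+\ve G_k)\le u\big)&\le P\big(\max_km_k+\ve G_0\le u\big).
\end{align*}
\end{lem}

\begin{proof}
Let $V'$ consist of independent copies of the fields $V|_{K_k}$. Compare $V+\ve G_k$ with $V'+\ve G_0$, and $V'+\ve G_k$ with $V+\ve G_0$, where $G_k$ is added on $K_k$. In each pair the means agree, as do the covariances within a block. Across blocks, $\Cov V\le\ve^2$ and $0\le\Cov V+\ve^2$. Apply Theorem \ref{slepian}.
\end{proof}

The case $n=2$ extends Theorem \ref{tail} to long blocks.

\begin{lem}\label{long}
If $u=u_T(x+o(1))$, $\ell\to\infty$ and $\ell=o(T)$, then $P(M_\ell>u)\sim e^{-x}\ell/T$.
\end{lem}

\begin{proof}
The upper bound follows from $P(M_\ell>u)\le\lceil\ell\rceil P(M_1>u)$, Theorem \ref{tail} and \eqref{level}.

For the lower bound, note that $\delta(v)=O(1/\ln v)$ by A3. Choose $D\ge1$ with $\delta(D)\le1/8$, and fix $L>0$. Place $J=\lfloor\ell/(L+D)\rfloor$ blocks of length $L$ in $[a,b]\times[0,\ell]$, separated by gaps of length $D$. Their maxima $m_1,\dots,m_J$ have the common tail $p(v)=P(M_L>v)$. For large $u$,
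\begin{equation}\label{shift}
p(u-y)\le Cw(u)e^{u|y|},\qquad y\in\R.
\end{equation}
Indeed, for $0\le y\le u$, Theorem \ref{tail} gives $p(u-y)\le Cu^{4/\alpha-1}\varphi(u-y)$, and $\varphi(u-y)\le\varphi(u)e^{uy}$. For $y<0$ use $p(u-y)\le p(u)$. For $y>u$ the right side of \eqref{shift} exceeds $1$.

Apply the first inequality of Lemma \ref{blocks} to blocks $i$ and $i+k$, with $\ve=\sqrt{\delta(kD)}$. The two pairs being compared have the same marginal laws, so their joint exceedance probabilities are ordered in the same way. With \eqref{shift}, this gives
\begin{align*}
\tfrac14P(m_i>u,\ m_{i+k}>u)&\le P(m_i+\ve G_1>u,\ m_{i+k}+\ve G_2>u)\\
&\le\E\big[p(u-\ve G_0)^2\big]\le Cw(u)^2e^{2u^2\delta(kD)}.
\end{align*}
The last exponential is at most $e^{u^2/4}=T^{1/2+o(1)}$ for all $k\ge1$, and it is uniformly bounded for $k>T^{1/3}$. Its sum over $k\le J$ is thus at most $T^{5/6+o(1)}+C\ell=o(T)$. Since $Tw(u)=O(1)$, Bonferroni's inequality gives
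$$P(M_\ell>u)\ge Jp(u)-Jw(u)^2\,o(T)=\Big(\frac{L}{L+D}+o(1)\Big)\ell w(u).$$
Let $L\to\infty$.
\end{proof}

Next we identify the normal variable in the limit law. For each large $T$ there is a standard normal $N$, jointly Gaussian with $X$, such that $c(t)=\Cov(X(t),N)$ satisfies
\begin{equation}\label{factor}
c(t)\ge0\quad\text{and}\quad a_Tc(t)\to\gamma:=\sqrt{2r},\quad\text{uniformly on }[a,b]\times[0,T].
\end{equation}
If $r=0$, take $N$ independent of $X$. If $r>0$, let $N$ be the standardization of
$$\bar X=\frac1\nu\sum_{j=2}^{\nu+1}X(a,jT),\qquad\nu=\lceil\ln^2T\rceil.$$
All nonzero time lags in $\Var\bar X$ and $\Cov(X(t),\bar X)$ lie in $[T,(\nu+1)T]$, and the diagonal contributes $1/\nu$ to the variance. By A3 both quantities are $(r+o(1))/\ln T$, which proves \eqref{factor}.

The field $Y=X-cN$ is independent of $N$. Write $P_z$ for probability conditional on $N=z$. Under $P_z$, the field $X$ has the law of $Y+zc$.

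\begin{lem}\label{cond}
Fix $x,z\in\R$, and let $\ell\to\infty$ with $\ell=o(T)$. Uniformly over blocks $K\subset[a,b]\times[0,T]$ of length $\ell$,
$$P_z\big(M(K)>u_T(x)\big)\sim e^{-x-r+\gamma z}\,\ell/T.$$
\end{lem}

\begin{proof}
Choose any such block $K$ for each $T$, and put $u=u_T(x)$ and
$$h_T(z)=P_z(M(K)>u)/P(M(K)>u).$$
Then $h_T\varphi$ is a probability density. Tilting by $e^{\theta N}$ shifts $N$ by $\theta$. So by \eqref{factor}, stationarity and Lemma \ref{long}, for every real $\theta$,
$$\int_\R e^{\theta z}h_T(z)\varphi(z)\,dz
=e^{\theta^2/2}\,\frac{P(\max_K(X+\theta c)>u)}{P(\max_KX>u)}\to e^{\theta^2/2+\theta\gamma}.$$
By the continuity theorem for moment generating functions, the laws $h_T(z)\varphi(z)dz$ converge weakly to $\varphi(z-\gamma)dz=e^{\gamma z-r}\varphi(z)dz$. Since $c\ge0$, the function $h_T$ is nondecreasing. Hence $h_T(z)$ lies between its $\varphi$-weighted averages over $[z-\eta,z]$ and $[z,z+\eta]$. Letting $T\to\infty$ and then $\eta\downarrow0$ gives $h_T(z)\to e^{\gamma z-r}$. Lemma \ref{long} now gives the claim.
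\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
Under $P_z$ the covariance of $X$ is $R(t,t')-c(t)c(t')$. For $s,s'\in[0,T]$ with $|s-s'|\ge T/\ln T$, both terms are $(r+o(1))/\ln T$, uniformly. So on such pairs the covariance is at most $\ve^2$ in absolute value, for some positive $\ve=\ve_T$ with $a_T\ve\to0$.

Let the integer $n=n_T$ tend to infinity so slowly that $n/\ln T\to0$ and $na_T\ve\to0$. Put
$$K_k=[a,b]\times\Big[\frac{(k-1)T}{n},\ \frac{kT}{n}-\frac{T}{\ln T}\Big],\qquad m=\max_{1\le k\le n}M(K_k).$$
The gaps are negligible, because Theorem \ref{tail} and \eqref{level} give
\begin{equation}\label{gaps}
0\le P(m\le u_T(x))-P(M_T\le u_T(x))\le n\lceil T/\ln T\rceil P(M_1>u_T(x))\to0.
\end{equation}
The blocks have length $(1+o(1))T/n$. By Lemma \ref{cond}, for all $x$ and $z$,
$$\Pi_T(x,z):=\prod_{k=1}^nP_z\big(M(K_k)\le u_T(x)\big)\to\exp(-e^{-x-r+\gamma z}).$$
Apply Lemma \ref{blocks} under $P_z$. For fixed $\eta>0$, Markov's inequality shows that $\ve\max_{0\le k\le n}|G_k|\le\eta/a_T$ with probability at least $1-(n+1)a_T\ve/\eta\to1$. The two inequalities of the lemma, at the levels $u_T(x+\eta)$ and $u_T(x-\eta)$ respectively, therefore give
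$$\Pi_T(x-2\eta,z)-o(1)\le P_z(m\le u_T(x))\le\Pi_T(x+2\eta,z)+o(1).$$
Since $\eta$ is arbitrary, $P_z(m\le u_T(x))\to\exp(-e^{-x-r+\gamma z})$. Integrate against $\varphi(z)dz$. Bounded convergence and \eqref{gaps} give the stated limit for each $x$. The limit is a continuous distribution function, so the convergence is uniform in $x$.
\end{proof}

\subsection{Proof of Proposition \ref{shepp}}

A1 and stationarity in $s$ are immediate. The increments of $\xi$ over disjoint compact intervals $I,I'$ have covariance
$$\frac12\int_I\int_{I'}(\sigma^2)''(|v-v'|)\,dv\,dv'.$$
Under the last hypothesis of the proposition, this gives A3 with $r=0$. It also shows that, uniformly as $|t-t'|\to0$,
$$\E(Z(t)-Z(t'))^2=\sigma^2(|s-s'|)+\sigma^2(|s+\tau-s'-\tau'|)+O(|t-t'|^2).$$
The left side equals $2\sigma(\tau)\sigma(\tau')(1-R(t,t'))+(\sigma(\tau)-\sigma(\tau'))^2$. Since $\alpha<2$ and $\sigma$ is Lipschitz on $[a,b]$, the expansion in A2 follows with $g=a_1/(2\sigma^2)$.

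Finally, suppose $R(t,t')=1$, so that $Z(t)$ is a positive multiple of $Z(t')$. By stationarity we may take $s,s'>0$. Up to an additive constant, the function $v\mapsto\Cov(Z(t),\xi(v)-\xi(0))$ equals $\frac12[\sigma^2(|v-s|)-\sigma^2(|v-s-\tau|)]$. It fails to be $C^2$ exactly at $s$ and $s+\tau$. These two points must be $s'$ and $s'+\tau'$, so $t=t'$. \hfill$\Box$

\section{Appendix}

These are the three standard facts used in Section 4. The first follows from Gaussian integration by parts. For the second see Ledoux and Talagrand (1991, Section 3.3), and for the third see Boucheron, Lugosi and Massart (2013, Chapter 5).

\begin{theo}[Interpolation]\label{interp}
Let $\xi_h$, $h\in[0,1]$, be Gaussian vectors with means $\mu_0+h\mu$ and covariance matrices $\Sigma+h\Delta$. If $F$ is smooth and $F,\nabla F,\nabla^2F$ grow at most exponentially, then
$$\frac{d}{dh}\E F(\xi_h)=\sum_i\mu_i\E\partial_iF(\xi_h)+\frac12\sum_{i,j}\Delta_{ij}\E\partial_{ij}F(\xi_h).$$
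\end{theo}

\begin{theo}[Slepian]\label{slepian}
Let $U,V$ be continuous Gaussian fields on a compact set, with equal mean functions and equal variance functions. If $\Cov U\le\Cov V$ pointwise, then $P(\max U\le u)\le P(\max V\le u)$ for all $u$.
\end{theo}

\begin{theo}[Concentration]\label{conc}
Let $M$ be the maximum of a centered continuous Gaussian field on a compact set, with variances at most $v$. Then $\E M<\infty$ and $\E e^{uM}\le e^{u\E M+vu^2/2}$ for $u\ge0$.
\end{theo}

\begin{thebibliography}{99}\small
\bibitem{AC} Albin, J.M.P., Choi, H. (2010). A new proof of an old result by Pickands. \emph{Electron. Commun. Probab.} 15, 339--345.
\bibitem{BLM} Boucheron, S., Lugosi, G., Massart, P. (2013). \emph{Concentration Inequalities.} Oxford University Press.
\bibitem{CL} Chan, H.P., Lai, T.L. (2006). Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices. \emph{Ann. Probab.} 34, 80--121.
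\bibitem{DH} D\c{e}bicki, K., Hashorva, E. (2020). Approximation of supremum of max-stable stationary processes and Pickands constants. \emph{J. Theoret. Probab.} 33. arXiv:1712.04243.
\bibitem{DHR} D\c{e}bicki, K., Hashorva, E., Rolski, T. (2026). Exact asymptotics for Gaussian extremes: scalar methods and vector extensions. arXiv:2612.45775.
\bibitem{HM} Ho, H.-C., McCormick, W.P. (1999). Asymptotic distribution of sum and maximum for Gaussian processes. \emph{J. Appl. Probab.} 36, 1031--1044.
\bibitem{K} Kabluchko, Z. (2011). Extremes of the standardized Gaussian noise. \emph{Stochastic Process. Appl.} 121. arXiv:1007.0312.
\bibitem{LT} Ledoux, M., Talagrand, M. (1991). \emph{Probability in Banach Spaces.} Springer.
\bibitem{LM} Li, J., Muirhead, S. (2026). The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.
\bibitem{L} Lifshits, M.A. (1994). Tail probabilities of Gaussian suprema and Laplace transform. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 163--179.
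\bibitem{Mc} McCormick, W.P. (1980). Weak convergence for the maxima of stationary Gaussian processes using random normalization. \emph{Ann. Probab.} 8, 483--497.
\bibitem{MP} Mikhaleva, T.L., Piterbarg, V.I. (1996). On the distribution of the maximum of a Gaussian field with constant variance on a smooth manifold. \emph{Theory Probab. Appl.} 41, 367--379.
\bibitem{MY} Mittal, Y., Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3, 1--18.
\bibitem{Mo} Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
\bibitem{Mu} Muirhead, S. (2023). A sprinkled decoupling inequality for Gaussian processes and applications. arXiv:2302.06309.
\bibitem{P} Piterbarg, V.I. (1996). \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields.} American Mathematical Society.
\bibitem{TY} Tan, Z., Yang, Y. (2015). Extremes of Shepp statistics for fractional Brownian motion. \emph{Sci. China Math.} 58, 1779--1794.
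\bibitem{TZ} Tan, Z., Zheng, S. (2019). Extremes of a type of locally stationary Gaussian random fields with applications to Shepp statistics. arXiv:1910.03794.
\bibitem{V} Vitale, R.A. (1996). The Wills functional and Gaussian processes. \emph{Ann. Probab.} 24, 2172--2178.
\bibitem{Y} Ylvisaker, N.D. (1965). The expected number of zeros of a stationary Gaussian process. \emph{Ann. Math. Statist.} 36, 1043--1046.
\end{thebibliography}

\end{document}
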